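\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cM}{{\mathcal M}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the recovery of switched linear systems from Markov parameters under dwell time conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bencherki, T\"urkay, and Ak\c{c}ay stated that a four-stage meta-algorithm recovers a multi-input/multi-output switched linear system from its Markov parameters as the noise amplitude $\varepsilon$ tends to zero. Their argument uses time-varying realization theory and a perturbation analysis of singular subspaces. This paper obtains recovery by cancelling a known factor from a Hankel matrix. Suppose that the discrete states are minimal of a known order $n$, have distinct matrices $[C\;D]$, and are all visited. Suppose also that the first segment has at least $2n+1$ points and the others at least $n+1$. Then, for a small threshold and sufficiently small noise, one pass over the data returns the switching sequence exactly and the discrete states in a common basis with error $O(\varepsilon)$. These hypotheses follow from those of the original theorem. The same cancellation proves the theorem for the meta-algorithm itself, once two of its steps are corrected and its undefined mixing condition is replaced by the necessary condition that every discrete state has a long segment. Examples show that both steps can fail as originally printed.
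\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched linear system (SLS) moves among finitely many linear time-invariant (LTI) submodels, called discrete states. To realize it from its pulse response, one must locate the switches, identify the discrete states, and express all of them in one state basis. Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA} addressed this problem for multi-input/multi-output (MIMO) systems. Their main result, Theorem~8.1 of \cite{BTA}, asserts that a four-stage meta-algorithm accomplishes the three tasks as the noise on the Markov parameters vanishes, under conditions recalled in Section~\ref{sec:problem}.

\subsection{Related work}

Realization by factoring a Hankel matrix is due to Ho and Kalman \cite{HK}. We use the version based on the singular value decomposition (SVD) and shift invariance \cite{Kung}. Its stability under noise is known, with explicit constants \cite{OO,TP}. Lemma~\ref{lem:lti} below is a qualitative form of that fact, and its proof begins as in \cite{OO}. The factorization of Hankel matrices of linear time-varying (LTV) systems appears in \cite{SS} and underlies the algorithm of \cite{MJJ}.

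For switched systems, a realization theory with the switching signal as an external input is developed in \cite{PBS}. Data at the switches were used in \cite{VV} to align separately identified submodels. Recursive identification from input-output data was combined with switch detection in \cite{BML}.

The closest work is \cite{BTA} itself, and we know of no other proof of its main theorem. Our switch test is the forward test of its Section~6. Its Section~7 uses the Hankel matrix at a switch to align two discrete states that have already been estimated. We use that matrix to \emph{compute} the second discrete state from the first, so that the two never lie in different bases.

\subsection{Motivation for a shorter proof}

The main theorem of \cite{BTA} is assembled from two lemmas and eleven theorems. Much of the work arises because a new basis is chosen at every instant. This calls for uniform controllability and observability, an LTV realization, and a perturbation analysis of Lyapunov transformations. None of these is used here. We prove two results.

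Theorem~\ref{thm:pass} gives the recovery claimed in \cite{BTA} by a single pass, and its proof is one induction. It needs minimal discrete states with distinct $[C\;D]$, a first segment of at least $2n+1$ points, and other segments of at least $n+1$ points. It therefore covers every system in either part of the original theorem, whatever meaning is given to the mixing condition mentioned there.

Theorem~\ref{thm:meta} treats the meta-algorithm itself, under the original assumptions and with one long segment for each discrete state. It concerns a corrected meta-algorithm. A correction is unavoidable, because the theorem is false for the pseudo codes exactly as printed. The proofs of the two theorems are independent of each other.

\subsection{Organization of the paper}

Section~\ref{sec:problem} fixes the model and recalls the original theorem. Section~\ref{sec:lti} contains the two lemmas common to both proofs. The single pass is studied in Section~\ref{sec:pass} and the meta-algorithm in Section~\ref{sec:meta}. Section~\ref{sec:examples} presents the counterexamples, and Section~\ref{sec:conclusions} gives concluding remarks.

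\section{Problem formulation}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=A(k)x(k)+B(k)u(k),\qquad y(k)=C(k)x(k)+D(k)u(k),\qquad 1\le k\le N,
\end{equation}
with $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$, $x(k)\in\mathbb R^n$, and $n$ known. The quadruple $(A(k),B(k),C(k),D(k))$ equals $\cP_{\varphi(k)}$. Here $\cP_j=(A_j,B_j,C_j,D_j)$, $1\le j\le\sigma$, are the discrete states, and the unknown switching sequence $\varphi$ maps $[1,N]$ onto $\{1,\dots,\sigma\}$. Time intervals are sets of integers.

The switches are the instants $k_1<\dots<k_{i^*}$ at which $\varphi(k)\ne\varphi(k-1)$. With $k_0=1$ and $k_{i^*+1}=N+1$, the segments are $[k_i,k_{i+1})$. As in \cite{BTA}, the dwell times are $\delta_i=k_{i+1}-k_i$ for $i<i^*$ and $\delta_{i^*}=N-k_{i^*}$.

The Markov parameters are $h(k,k)=D(k)$ and $h(k,\ell)=C(k)A(k-1)\cdots A(\ell+1)B(\ell)$ for $\ell<k$. The data are arbitrary matrices $\tilde h(k,\ell)$ such that
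\[
\|\tilde h(k,\ell)-h(k,\ell)\|_F\le\varepsilon,\qquad 1\le\ell\le k\le N.
\]

We call a matrix \emph{bounded} if its norm is at most $c$, and we write $X\approx Y$ if $\|X-Y\|_F\le c\varepsilon$. In both cases the inequality must hold for all $\varepsilon\le 1/c$ and all admissible data, with a constant $c$ that depends only on $\cP_1,\dots,\cP_\sigma$. A \emph{basis} is a nonsingular matrix $T$, possibly depending on the data, with $T$ and $T^{-1}$ bounded. For $\cP=(A,B,C,D)$ put
\[
\cP^{[T]}=(T^{-1}AT,\;T^{-1}B,\;CT,\;D).
\]

\begin{definition}\label{def:recover}
An algorithm with a threshold $\tau$ \emph{recovers} the SLS if the following holds for every $\tau\in(0,\tau_0]$ and every $\varepsilon\le\varepsilon_0(\tau)$. Up to the numbering of the discrete states, it returns $\varphi$ exactly, together with estimates $\hat\cP_j\approx\cP_j^{[T]}$, $1\le j\le\sigma$, for one basis $T$. Here $\tau_0>0$ and the positive function $\varepsilon_0$ depend only on $\cP_1,\dots,\cP_\sigma$.
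\end{definition}

Each test below compares a number with $\tau$. As $\varepsilon\to0$, that number tends to zero in one case and stays above a positive constant in the other. Such a test answers correctly when $\tau$ and then $\varepsilon$ are small, which we assume throughout.

We group the structural hypotheses of \cite{BTA} as follows. Let $\cM(X)$ be the sum of the moduli of the eigenvalues of $X$. This function is continuous and invariant under similarity. Let
\[
\cO_q(\cP)=\begin{bmatrix}C\\ \vdots\\ CA^{q-1}\end{bmatrix},\qquad
\cR_r(\cP)=[\,B\;\;AB\;\cdots\;A^{r-1}B\,].
\]

\begin{assumption}\label{as:basic}
Each $\cP_j$ is minimal, that is, $\cO_n(\cP_j)$ and $\cR_n(\cP_j)$ have rank $n$. The matrices $[C_j\;D_j]$ are pairwise distinct.
\end{assumption}

\begin{assumption}\label{as:extra}
\textup{(a)} The numbers $\cM(A_j)$ are pairwise distinct.
\textup{(b)} The pairs $(B_j,D_j)$ are pairwise distinct.
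\textup{(c)} Each $A_j$ is nonsingular.
\textup{(d)} At each switch $k_i$, from $\cP=(A,B,C,D)$ to $\bar\cP=(\bar A,\bar B,\bar C,\bar D)$, the matrices
\begin{align*}
V_i&=I_n+(\cO^\top\cO)^{-1}(CA^{2n})^\top(\bar C-C)A^{2n}, &\cO&=\cO_{2n+1}(\cP),\\
W_i&=I_n+\bar A^{2n-1}(B-\bar B)(\bar A^{2n-1}\bar B)^\top(\bar\cR\bar\cR^\top)^{-1}, &\bar\cR&=\cR_{2n}(\bar\cP)
\end{align*}
satisfy $\cM(V_i)\ne n$ and $\cM(W_i)\ne n$.
\end{assumption}

These are Assumptions~3.1, 4.1, 5.1, 6.1, and 7.1 of \cite{BTA}, except that we omit stability. Theorem~8.1 of \cite{BTA} asserts that, under them, the meta-algorithm finds the discrete states and the segments as $\varepsilon\to0$ in each of two cases.
\begin{itemize}
\item[(I)] $N_S>5n$, where $N_S=\min\{\delta_0-6n-1,\;\min_{0<i<i^*}\delta_i-4n-1,\;\delta_{i^*}-8n\}$.
\item[(II)] The sequence $\varphi$ satisfies a mixing condition, which is not defined there, and every segment meets one of three dwell time requirements.
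\end{itemize}
The weakest of the three requirements is
\begin{equation}\label{eq:dwell}
\delta_0>4n,\qquad \delta_i\ge 2n+1\quad(0<i<i^*),\qquad \delta_{i^*}\ge 6n.
\end{equation}
Thus \eqref{eq:dwell} holds in both cases.

\section{LTI realization from Markov parameters}\label{sec:lti}

Let $\cH_{q,r}(k)$ be the Hankel matrix with $(a,b)$ block $h(k+a-1,k-b)$, $1\le a\le q$, $1\le b\le r$, and let $\tilde\cH_{q,r}(k)$ be its noisy version. We always have $q\le 2n+1$ and $r\le 2n$. The definition of $h$ gives
\begin{equation}\label{eq:factor}
\cH_{q,r}(k)=\cO_q(k)\,\cR_r(k),
\end{equation}
where block row $a$ of $\cO_q(k)$ is $C(k+a-1)A(k+a-2)\cdots A(k)$ and block column $b$ of $\cR_r(k)$ is $A(k-1)\cdots A(k-b+1)B(k-b)$. The left factor equals $\cO_q(\cP)$ if $\cP$ is active on $[k,k+q)$. The right factor equals $\cR_r(\cP)$ if $\cP$ is active on $[k-r,k)$.

The relation $\approx$ is preserved by products of bounded matrices. It is also preserved by pseudo-inversion at a full-rank matrix $Y$ with $Y$ and $Y^\dag$ bounded. Indeed, such matrices lie in a compact set of full-rank matrices, near which $Y^\dag=(Y^\top Y)^{-1}Y^\top$ or $Y^\top(YY^\top)^{-1}$ is smooth. In particular, if $\cP$ is minimal and $\hat\cP\approx\cP^{[T]}$ for a basis $T$, then
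\begin{equation}\label{eq:pinv}
\cO_q(\hat\cP)^\dag\approx T^{-1}\cO_q(\cP)^\dag,\qquad
\cR_r(\hat\cP)^\dag\approx\cR_r(\cP)^\dag\,T,\qquad q,r\ge n.
\end{equation}

Let $J_\uparrow$ delete the first block row of a matrix and $J_\downarrow$ the last. Let $J_C$ select the first block row and $J_B$ the first block column. Since $J_\uparrow\cO_q(\cP)=J_\downarrow\cO_q(\cP)A$ and $J_\downarrow\cO_q(\cP)$ has rank $n$ for $q>n$, we have for such $q$
\begin{equation}\label{eq:shift}
\hat\cO\approx\cO_q(\cP)T\quad\Longrightarrow\quad
(J_\downarrow\hat\cO)^\dag J_\uparrow\hat\cO\approx T^{-1}AT,\qquad J_C\hat\cO\approx CT.
\end{equation}

Now let $U\Sigma V^\top$ be any SVD of $\tilde\cH_{q,r}(k)$, truncated to its $n$ largest singular values. Put $\hat\cO=U\Sigma^{1/2}$, $\hat\cR=\Sigma^{1/2}V^\top$, and
\begin{equation}\label{eq:hk}
\hat\cP(k)=\big((J_\downarrow\hat\cO)^\dag J_\uparrow\hat\cO,\;\;\hat\cR J_B,\;\;J_C\hat\cO,\;\;\tilde h(k,k)\big).
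\end{equation}
We use two standard facts \cite{GVL}. The truncated SVD is a closest matrix of rank at most $n$ in the Frobenius norm. Adding a matrix $E$ changes each ordered singular value by at most $\|E\|_F$.

\begin{lemma}\label{lem:lti}
Let $q>n$ and $r\ge n$, and let a minimal discrete state $\cP$ be active on $[k-r,k+q)$. Then $\hat\cP(k)\approx\cP^{[T]}$ for a basis $T$.
\end{lemma}

\begin{proof}
Write $\cO=\cO_q(\cP)$ and $\cR=\cR_r(\cP)$, so that $\cH_{q,r}(k)=\cO\cR$ has rank $n$. The first fact gives $\hat\cO\hat\cR\approx\cO\cR$. The second shows that $\Sigma$ and $\Sigma^{-1}$ are bounded. Hence $T=\cR\hat\cR^\dag$ and $S=\hat\cO^\dag\cO$ are bounded. Multiplying $\hat\cO\hat\cR\approx\cO\cR$ by $\hat\cR^\dag$ on the right, by $\hat\cO^\dag$ on the left, and by both, we get
\[
\hat\cO\approx\cO T,\qquad \hat\cR\approx S\cR,\qquad I_n\approx ST.
\]
So $T$ is a basis, $S\approx T^{-1}$, and $\hat\cR J_B\approx T^{-1}B$. The rest follows from \eqref{eq:shift} and $\tilde h(k,k)\approx D$.
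\end{proof}

The next lemma is the cancellation on which the paper rests. It places no condition on the switching on the other side of $k$.

\begin{lemma}\label{lem:cancel}
Let $\cP$ be a minimal discrete state, and let $\hat\cP\approx\cP^{[T]}$ for a basis $T$.
\begin{itemize}
\item[\textup{(a)}] If $r\ge n$ and $\cP$ is active on $[k-r,k)$, then $\tilde\cH_{q,r}(k)\,\cR_r(\hat\cP)^\dag\approx\cO_q(k)\,T$.
\item[\textup{(b)}] If $q\ge n$ and $\cP$ is active on $[k,k+q)$, then $\cO_q(\hat\cP)^\dag\,\tilde\cH_{q,r}(k)\approx T^{-1}\cR_r(k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Combine \eqref{eq:factor} and \eqref{eq:pinv} with $\cR_r(\cP)\cR_r(\cP)^\dag=I_n$ in (a), and with $\cO_q(\cP)^\dag\cO_q(\cP)=I_n$ in (b).
\end{proof}

\section{Switch detection and discrete state estimation in one basis}\label{sec:pass}

We realize the first discrete state by \eqref{eq:hk} and then move forward in time. With $\hat\cP$ the estimate of the current discrete state, we monitor
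\begin{equation}\label{eq:test}
F(k)=\big[\,\tilde\cH_{1,n}(k)\,\cR_n(\hat\cP)^\dag\;\;\;\tilde h(k,k)\,\big].
\end{equation}
A switch is declared at the first instant $s$ at which $F(s)$ is farther than $\tau$ from $[\hat C\;\hat D]$. If $F(s)$ matches an estimate stored earlier, that estimate becomes the current one. Otherwise we form $\hat\cO=\tilde\cH_{n+1,n}(s)\,\cR_n(\hat\cP)^\dag$ and store the new estimate
\begin{equation}\label{eq:cross}
\big((J_\downarrow\hat\cO)^\dag J_\uparrow\hat\cO,\;\;(J_\downarrow\hat\cO)^\dag\tilde\cH_{n,1}(s+1),\;\;J_C\hat\cO,\;\;\tilde h(s,s)\big).
\end{equation}
The three steps of this loop are listed as Algorithm~S in the Appendix.

\begin{theorem}\label{thm:pass}
Suppose that Assumption~\ref{as:basic} holds, that the first segment has at least $2n+1$ points, and that every other segment has at least $n+1$ points. Then Algorithm~S recovers the SLS. In particular, under Assumption~\ref{as:basic} it does so in both cases \textup{(I)} and \textup{(II)}.
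\end{theorem}

\begin{proof}
The first segment contains $[1,2n+1]$. By Lemma~\ref{lem:lti}, Step~1 estimates its discrete state in some basis $T$. We show by induction on $i$ that Step~2 is entered in the following situation: $s=k_i$; each discrete state met up to time $s$ is stored exactly once, with $\hat\cP_j\approx\cP_j^{[T]}$; and the current estimate is that of $\cP_{\varphi(s)}$. This holds for $i=0$.

Let $k_i+n<k\le\min\{k_{i+1},N\}$. The current discrete state is active on $[k-n,k)$, so Lemma~\ref{lem:cancel}(a) with $q=1$ gives
\[
F(k)\approx[\,C(k)T\;\;D(k)\,].
\]
By Assumption~\ref{as:basic} and the boundedness of $T^{-1}$, the distances between the matrices $[C_jT\;\,D_j]$ exceed a positive constant. Hence $F(k)$ is within $\tau$ of a stored $[\hat C_j\;\hat D_j]$ if and only if $\varphi(k)=j$. Since $k_{i+1}>k_i+n$, Step~2 ends exactly at $k_{i+1}$. If $i<i^*$, Step~3 then recognizes the next discrete state $\bar\cP$ if it is stored, and applies \eqref{eq:cross} if it is not.

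In the latter event, $\bar\cP$ is active on $[s,s+n]$, where now $s=k_{i+1}$. Lemma~\ref{lem:cancel}(a) with $q=n+1$ and \eqref{eq:factor} give
\[
\hat\cO\approx\cO_{n+1}(\bar\cP)\,T,\qquad \tilde\cH_{n,1}(s+1)\approx\cO_n(\bar\cP)\,\bar B.
\]
So the second entry of \eqref{eq:cross} is $\approx T^{-1}\bar B$, and by \eqref{eq:shift} the whole quadruple is $\approx\bar\cP^{[T]}$ with the same $T$. This completes the induction.

Formula \eqref{eq:cross} is applied only $\sigma-1$ times, so the constants do not depend on $N$ or $\varphi$. The last assertion follows from \eqref{eq:dwell}.
\end{proof}

\subsection{Time complexity of Algorithm~S}

Let $p$ and $m$ be fixed, and count an SVD of a matrix of size $O(n)$ as $O(n^3)$ operations. Each stored estimate, with its matrix $\cR_n(\hat\cP)^\dag$, costs $O(n^3)$. Each value $F(k)$ costs $O(n^2)$. There are fewer than $N/n$ searches of the stored list, each costing $O(\sigma n)$. The total is $O(\sigma n^3+Nn^2+N\sigma)$.

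\section{From Markov parameter estimates to SLS models in four stages}\label{sec:meta}

We now apply the same two lemmas to the meta-algorithm. Write $\cH(k)=\cH_{2n+1,2n}(k)$, $k'=2n+1$, and $k''=N-4n$. Define the stationary set and the \emph{core} of the $i$th segment by
\[
Z=\{k\in[k',k'']:\cH(k+1)=\cH(k)\},\qquad
S_i=[k_i+2n,\;k_{i+1}-2n-2]\cap[k',k''].
\]

\subsection{The meta-algorithm and two corrections}\label{sec:stages}

\emph{Stages 1 and 2.} Form $\tilde Z=\{k\in[k',k'']:\|\tilde\cH(k+1)-\tilde\cH(k)\|_F\le\tau\}$. A maximal interval of $\tilde Z$ is \emph{long} if it has at least $L$ points, where the parameter $L>5n$ corresponds to $\nu n$ in \cite{BTA}. At the midpoint $\gamma$ of each long interval, rounded down, compute $\hat\cP(\gamma)$ from $\tilde\cH(\gamma)$ by \eqref{eq:hk}. Cluster the estimates by linking those whose values $\cM(\hat A(\gamma))$ differ by at most $\tau$. Keep one estimate $\hat\cP_j$ from each cluster.

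\emph{Stage 3.} The ends of the $i$th segment are found by one of three schemes, numbered as in \cite{BTA}. A scan that runs out of data reports the end of the record.
\begin{itemize}
\item[$3'$.] Start from an estimate $\hat\cP$ of the active discrete state and $2n$ consecutive points of the segment. Move $k$ to the right of these points until $[\tilde\cH_{1,2n}(k)\cR_{2n}(\hat\cP)^\dag\;\;\tilde h(k,k)]$ is farther than $\tau$ from $[\hat C\;\hat D]$, and report $k_{i+1}=k$. Move $k$ to their left until $(\cO_{2n}(\hat\cP)^\dag\tilde\cH_{2n,1}(k+1),\,\tilde h(k,k))$ is farther than $\tau$ from $(\hat B,\hat D)$, and report $k_i=k+1$.
\item[$3$.] Start from $\hat\cP$ and the midpoint of $S_i$. Let $\mu(k)=\cM\big(\cO_{2n+1}(\hat\cP)^\dag\tilde\cH(k)\cR_{2n}(\hat\cP)^\dag\big)$. Move $k$ in each direction until $|\mu(k)-n|>\tau$. Report $k_{i+1}=k+2n$ on the right and $k_i=k-2n+1$ on the left.
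\item[$3''$.] Start from one known end of the segment. Let $k$ be the center of the $2n+1$ points of the segment nearest to that end. Select the $\hat\cP_j$ that minimizes $\|\tilde\cH_{n+1,n}(k)-\cO_{n+1}(\hat\cP_j)\cR_n(\hat\cP_j)\|_F$, and run Scheme~$3'$ from these points.
\end{itemize}
Scheme~$3'$ or $3$ is run on each long interval. In \cite{BTA} they are also run on shorter nonempty cores supplied as inputs, with at least $2n$ points for Scheme~$3'$, and we allow this. In each case $\hat\cP$ is the estimate at the midpoint, and its value of $\cM$ assigns the segment to a cluster. Scheme~$3''$ treats the remaining segments.

\emph{Stage 4.} At a switch $s$ from $\cP_j$ to $\cP_l$, compute
\[
Y_{lj}=\hat A_l^{-1}\,\cO_n(\hat\cP_l)^\dag\,J_\uparrow\tilde\cH_{n+1,n}(s)\,\cR_n(\hat\cP_j)^\dag,
\]
and use its inverse as $Y_{jl}$ if the switch is traversed backwards. For each $j$, choose a path $1=j_0,\dots,j_t=j$ of distinct labels joined by switches. Put $\Pi_j=Y_{j_tj_{t-1}}\cdots Y_{j_1j_0}$, with $\Pi_1=I_n$, and return $\hat\cP_j^{[\Pi_j]}$.

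This description contains two corrections to \cite{BTA}. Let $\hat\cO(k)$ and $\hat\cR(k)$ denote the SVD factors of $\tilde\cH(k)$.
\begin{itemize}
\item[(C1)] The printed estimate is $\hat A(\gamma)=(J_\downarrow\hat\cO(\gamma+1))^\dag J_\uparrow\hat\cO(\gamma)$. We use $\hat\cO(\gamma)$ in both places. This changes nothing for exact data, since then $\cH(\gamma+1)=\cH(\gamma)$.
\item[(C2)] The printed Scheme~3 starts at $\max S_i-2n$ and $\min S_i+2n-1$. It tests $\hat\cO(k)^\dag\hat\cO(k+1)$ and $\hat\cR(k)\hat\cR(k+1)^\dag$, which mix two bases. We start inside $S_i$ and use one basis, so that Assumption~\ref{as:extra}(d) applies to the matrices being tested.
\end{itemize}

\subsection{The stationary set}

Under Assumptions~\ref{as:basic} and \ref{as:extra}(a), the matrices
\[
G_j=\cO_{n+1}(\cP_j)\cR_n(\cP_j)
\]
are pairwise distinct. Indeed, Lemma~\ref{lem:lti} with $\varepsilon=0$ shows that $G_j$ determines $A_j$ up to similarity, and hence determines $\cM(A_j)$. The blocks of $G_j$ are $C_jA_j^{a-1}B_j$, $1\le a\le 2n$.

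\begin{lemma}\label{lem:cores}
Suppose that Assumptions~\ref{as:basic}--\ref{as:extra} and \eqref{eq:dwell} hold. Every nonempty core is a maximal interval of $Z$. Every other maximal interval of $Z$ has at most $4n+1$ points.
\end{lemma}

\begin{proof}
Let $S_i$ be nonempty. Put $\cO=\cO_{2n+1}(\cP)$ and $\cR=\cR_{2n}(\cP)$, where $\cP$ is active on $S_i$. By \eqref{eq:factor}, $\cH(k)=\cO\cR$ for $k_i+2n\le k<k_{i+1}-2n$, so $S_i\subseteq Z$. One step to the right of this range, the only change is that the last block of $\cO$ becomes $C(k_{i+1})A^{2n}$. One step to its left, the only change is that the last block of $\cR$ becomes $A^{2n-1}B(k_i-1)$. Therefore
\begin{equation}\label{eq:profile}
\cO^\dag\,\cH(k)\,\cR^\dag=
\begin{cases}
W_i, & k=k_i+2n-1,\quad i>0,\\
I_n, & k_i+2n\le k<k_{i+1}-2n,\\
V_{i+1}, & k=k_{i+1}-2n,\quad i<i^*.
\end{cases}
\end{equation}
Assumption~\ref{as:extra}(d) gives $W_i\ne I_n$ and $V_{i+1}\ne I_n$. Hence $S_i$ is maximal.

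Suppose that $s-1,s\in Z$ for a switch $s$ from $\cP_j$ to $\cP_l$, so that $\cH(s-1)=\cH(s)=\cH(s+1)$. Block $(a+1,b)$ of $\cH(s)$ and block $(a,b+1)$ of $\cH(s+1)$ both equal $h(s+a,s-b)$. The common matrix is thus constant along its block antidiagonals. Comparing the first block row of $\cH(s-1)$ with the first block column of $\cH(s+1)$ gives
\[
C_jA_j^{a-1}B_j=h(s-1,s-1-a)=h(s+a,s)=C_lA_l^{a-1}B_l,\qquad 1\le a\le 2n,
\]
because both segments have at least $2n+1$ points. This contradicts $G_j\ne G_l$.

Every interval of $Z$ therefore lies in one segment. At most $4n+1$ points of a segment belong to $[k',k'']$ but not to its core, which proves the second claim.
\end{proof}

\subsection{Recovery by the meta-algorithm}

\begin{theorem}\label{thm:meta}
Suppose that Assumptions~\ref{as:basic}--\ref{as:extra} and \eqref{eq:dwell} hold, and let $L>5n$. The meta-algorithm with the corrections \textup{(C1)} and \textup{(C2)} recovers the SLS if and only if
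\begin{equation}\label{eq:long}
\text{every discrete state is active on a core with at least $L$ points.}
\end{equation}
In case \textup{(I)}, condition \eqref{eq:long} holds for every $L$ with $5n<L\le N_S$.
\end{theorem}

\begin{proof}
\emph{Stages 1 and 2.} The exact differences $\cH(k+1)-\cH(k)$ belong to a finite set determined by the discrete states, so $\tilde Z=Z$. By Lemma~\ref{lem:cores}, the long intervals are the cores with at least $L$ points. At the midpoint $\gamma$ of any nonempty core, Lemma~\ref{lem:lti} gives $\hat\cP(\gamma)\approx\cP_{\varphi(\gamma)}^{[T]}$ for some basis $T$. Hence $\cM(\hat A(\gamma))\to\cM(A_{\varphi(\gamma)})$ as $\varepsilon\to0$. By Assumption~\ref{as:extra}(a), there is exactly one cluster for each discrete state that has a long core. If \eqref{eq:long} fails, a discrete state is missing, and no later stage creates one. If it holds, we obtain $\hat\cP_j\approx\cP_j^{[T_j]}$ for all $j$, with bases $T_j$.

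\emph{Stage 3.} Let $\hat\cP\approx\cP^{[T]}$ estimate the discrete state of the segment. By Lemma~\ref{lem:cancel}, the quantities tested in Scheme~$3'$ are $\approx[C(k)T\;\,D(k)]$ and $\approx(T^{-1}B(k),D(k))$, up to and including the first $k$ outside the segment. By Assumptions~\ref{as:basic} and \ref{as:extra}(b), each scan stops exactly at that $k$.

By \eqref{eq:pinv}, the matrix tested in Scheme~3 is $\approx T^{-1}\cO^\dag\cH(k)\cR^\dag T$, with $\cO$ and $\cR$ as in \eqref{eq:profile}. That formula and Assumption~\ref{as:extra}(d) show that the scans stop at $k_{i+1}-2n$ and $k_i+2n-1$, as required.

In Scheme~$3''$ we have $\tilde\cH_{n+1,n}(k)\approx G_{\varphi(k)}$ and $\cO_{n+1}(\hat\cP_j)\cR_n(\hat\cP_j)\approx G_j$. The $G_j$ are distinct, so the correct discrete state is selected, and Scheme~$3'$ finds the other end. A completed segment supplies one end of each neighbor. Starting from a long interval, we therefore obtain all of $\varphi$.

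\emph{Stage 4.} By \eqref{eq:factor}, $J_\uparrow\cH_{n+1,n}(s)=\cO_n(\cP_l)A_l\cR_n(\cP_j)$. Then \eqref{eq:pinv} and Assumption~\ref{as:extra}(c) give $Y_{lj}\approx T_l^{-1}T_j$. The paths exist because $\varphi$ visits every discrete state, and they have fewer than $\sigma$ steps. The products telescope to $\Pi_j\approx T_j^{-1}T_1$. Thus $\hat\cP_j^{[\Pi_j]}\approx\cP_j^{[T_1]}$ for all $j$.

Finally, in case (I) the core $S_i$ has $\delta_i-4n-1$ points for $i<i^*$ and $\delta_{i^*}-6n+1$ points for $i=i^*$. These numbers are at least $N_S$, so \eqref{eq:long} holds when $L\le N_S$.
\end{proof}

Condition \eqref{eq:long} is required informally in the abstract and in Section~4 of \cite{BTA}. By the theorem, it is the weakest condition that can serve as the mixing condition in case (II).

\section{Examples}\label{sec:examples}

The following examples explain (C1) and (C2), and are not used in the proofs. Let $n=m=p=2$ and
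\[
\cP_1=(\tfrac12I_2,\,I_2,\,I_2,\,0),\qquad \cP_2=(\tfrac14I_2,\,2I_2,\,2I_2,\,0).
\]
Let $\varphi$ take the values $1,2,1,2$ on four segments, and let $L=12$. Both discrete states are stable. Assumptions~\ref{as:basic} and \ref{as:extra}(a)--(c) are immediate. Each $V_i$ and $W_i$ has the form $(1+x)I_2$ with $0<|x|<1$, so Assumption~\ref{as:extra}(d) holds too.

\begin{example}[Failure without (C1)]
Let all dwell times be $100$. Then $N_S=84$, so we are in case (I). At the midpoint $\gamma$ of each of the two cores of $\cP_1$, add $\operatorname{diag}(\varepsilon,0)$ to $h(\gamma,\gamma-1)$ and $\operatorname{diag}(0,\varepsilon)$ to $h(\gamma+1,\gamma)$.

Group rows and columns by the two input-output channels. Then $\tilde\cH(\gamma)=(K+\varepsilon E)\oplus K$ and $\tilde\cH(\gamma+1)=K\oplus(K+\varepsilon E)$. Here $K=[2^{2-a-b}]$ is a $5\times4$ matrix of rank one, and the only nonzero entry of $E$ is a $1$ in position $(1,1)$. Evaluating $K+\varepsilon E$ on the positive singular vectors of $K$ shows that its largest singular value exceeds that of $K$. Its other singular values are at most $\varepsilon$.

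For small $\varepsilon>0$, with singular values in the usual decreasing order, the columns of $\hat\cO(\gamma)$ are therefore supported on channels $1,2$, and those of $\hat\cO(\gamma+1)$ on channels $2,1$. The printed estimate $(J_\downarrow\hat\cO(\gamma+1))^\dag J_\uparrow\hat\cO(\gamma)$ has zero diagonal for every choice of signs in the SVDs. Both estimates of $A_1$ thus have trace $0$, while $A_1$ has trace $1$. No change of basis makes them converge to $A_1$.
\end{example}

\begin{example}[Failure without (C2)]
Let $\varepsilon=0$ and $\delta_1=10=4n+2$, and let the other dwell times be $100$. The segment $[k_1,k_2)$ is of the type assigned to Scheme~3 in \cite{BTA}. Its core is $\{k_1+4\}$, so the printed forward scan starts at $k=k_1$. There
\[
\cH(k_1)=(vw^\top)\otimes I_2,\qquad \cH(k_1+1)=(v\bar w^\top)\otimes I_2,
\]
with the same vector $v$, $w=(1,\frac12,\frac14,\frac18)^\top$, and $\bar w=(2,\frac14,\frac18,\frac1{16})^\top$. Hence $\hat\cO(k_1)^\dag\hat\cO(k_1+1)$ is an orthogonal matrix multiplied by $(\|\bar w\|/\|w\|)^{1/2}>1$, and its value of $\cM$ exceeds $n$. For a small threshold the scan stops at once. It reports a switch at $k+2n+1=k_1+5$ instead of $k_1+10$.
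\end{example}

\section{Conclusions}\label{sec:conclusions}

At a switch, the Hankel matrix is the product of the observability matrix of the new discrete state and the controllability matrix of the old one. Cancelling the known factor carries the basis across the switch. For minimal discrete states with distinct $[C\;D]$, this gives recovery in one pass when the first segment has at least $2n+1$ points and the others at least $n+1$. The same cancellation proves the main theorem of \cite{BTA} for the corrected meta-algorithm, with \eqref{eq:long} as its mixing condition. Like the original theorem, both results concern small noise. They do not compare the accuracy of the two algorithms at a fixed noise level.

\appendix
\section*{Appendix: Pseudo code for the single pass}

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm~S. SLS realization in one basis}\\
\hline
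\textbf{Inputs:} the data $\tilde h(k,\ell)$, the order $n$, and a threshold $\tau>0$.\\[1mm]
1: Compute \eqref{eq:hk} from $\tilde\cH_{n+1,n}(n+1)$. Store the result, make it the current estimate $\hat\cP$, and set $s=1$.\\[1mm]
2: Find the least $k\in(s+n,N]$ with $\|F(k)-[\hat C\;\hat D]\|_F>\tau$, where $F$ is given by \eqref{eq:test}. If there is none, set $k=N+1$. Label $[s,k)$ with the current estimate. Stop if $k=N+1$.\\[1mm]
3: Set $s=k$. If a stored $\hat\cP_j$ satisfies $\|F(s)-[\hat C_j\;\hat D_j]\|_F\le\tau$, make it current. Otherwise compute \eqref{eq:cross}, store it, and make it current. Go to Step~2.\\[1mm]
\textbf{Outputs:} the stored estimates and the labels on $[1,N]$.\\
\hline
\end{tabular}
\end{center}

\end{document}
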